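\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Suc}{\operatorname{Suc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Size of the Free Lunch: \\ The Exact Capacity of Search on Rugged Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conservation results for search say that an algorithm gains $b$ nats over a blind guess on at most a proportion $e^{-b}$ of problems. They let the target vary independently of the objective function, whereas in practice the target is the set where the objective is large. We determine what this coupling is worth on rugged Gaussian landscapes. For every nondegenerate separable kernel on an $n$-dimensional grid and every budget of $Q$ queries, the best achievable proportion is $\exp(-(b-C)_+ +o(n))$. The capacity $C$ is the largest Shannon entropy of a sampling distribution whose kernel matrix has von Neumann entropy at most $\log Q$. The bound holds for all adaptive algorithms with unlimited computation, and it is attained by a single batch of samples followed by regression. We obtain the capacity in closed form for NK landscapes and for Ising spin glasses of growing order. For arbitrary rugged Gaussian landscapes, we give a necessary and sufficient condition for some algorithm to beat blind search by an exponential factor.
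\end{abstract}

\section{Introduction}

\textbf{PORT HALCYON, early spring.} An imaginary laboratory has been hired to improve an enzyme. The molecule has many sites that can be altered, the effect of each change depends on the others, and the contract pays for a fixed number of assays. One member of the team wants to breed variants over many generations. A second wants to assay one large batch and fit a model. A third has heard that no search method beats any other on average, and proposes rolling dice. All three agree that similar sequences tend to have similar activity. None of them can say what that fact is worth.

The third colleague has theorems on her side. All algorithms tie when averaged over a family of objectives that is closed under permutation~\cite{NFL,CUP,IGEL}. Monta\~nez~\cite{FORTE} went beyond averages with his \emph{famine of forte}. If targets occupy a fraction $p$ of the search space, then an algorithm has per-query success probability at least $q_{\min}$ on at most a proportion $p/q_{\min}$ of problems. In terms of active information~\cite{DM}, a gain of $b$ nats occurs on at most a proportion $e^{-b}$. The bound extends to other measures of success~\cite{SAM}.

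That count ranges over all pairs of a target and an objective. As Monta\~nez points out, real targets are usually obtained by thresholding the objective, and he treats such dependence with a second bound, in terms of mutual information. But when the objective determines the target, the second bound exceeds one. It also takes no account of how much of the objective the algorithm can afford to inspect. So the laboratory's question remains open:
\begin{quote}
\emph{When the target is the top of a correlated landscape, exactly how much information can an algorithm gain from $Q$ queries?}
\end{quote}

Neighboring fields give partial answers. Regret bounds for Gaussian process optimization~\cite{SRINIVAS,GAOS,SCARLETT} describe rates in the number of queries, but do not identify the exponent of the cost as the dimension grows. For spin glasses with a fixed mixture of interaction orders, sharp results are known for message passing, Lipschitz and gradient span algorithms~\cite{AMS,HS,BD}. Addario-Berry and Maillard~\cite{ABM} found the threshold between polynomial and exponential query cost for Gaussian landscapes indexed by a tree. Lifshits and Tulyakova~\cite{LT} found the exponential cost of \emph{approximating} a separable random field. We know of no earlier exact trade-off between budget and solution quality, valid for all algorithms, for separable kernels, for NK landscapes~\cite{NK}, or for spin glasses of growing order~\cite{DERRIDA}.

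\section{Contributions}

Our main result is a capacity theorem for search. A probability distribution $P$ on the search space has a Shannon entropy $H(P)$, which measures how many candidates it offers. Given a kernel, it also has a von Neumann entropy $S(P)$, which measures how many degrees of freedom the landscape has on those candidates. For separable kernels we prove that $Q$ queries buy
\begin{align}\label{eq:cap}
 C(\log Q)=\max\{H(P): S(P)\le\log Q\}
\end{align}
nats, up to $o(n)$. Smaller gains are available on almost every problem. Each further nat divides the proportion of favorable problems by $e$. Thus conservation of information survives the coupling of target and objective, after an allowance of exactly $C(\log Q)$.

Second, we compute the capacity in closed form for isotropic landscapes on binary strings and for NK landscapes. In all these cases adaptivity adds nothing to leading order, and neither does permission to query arbitrary linear functionals of the objective.

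Third, we characterize the rugged Gaussian landscapes on which blind search is optimal at the exponential scale. This result needs no symmetry or product structure.

Several of our tools come from elsewhere. Von Neumann entropies of kernels were studied by Bach~\cite{BACH}. An optimization of the form~\eqref{eq:cap} governs the trade-off between classical and quantum bits in the compression theorem of Hayden, Jozsa and Winter~\cite{HJW}. We use the same kind of entropy chain argument, together with Schumacher's typical subspaces~\cite{SCHUMACHER}. Our passage from weak to strong approximation follows the blowing-up method~\cite{AGK,OW}, implemented with Chebyshev polynomials as in~\cite{EH}. Closely related strong converses appear in~\cite{CDR}. What is new here is that these dimension counts decide the power of adaptive search, and the capacities that result.

\section{Search Framework}

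\subsection{The Search Problem}

A \textbf{landscape} on a finite search space $\Omega$ is a centered Gaussian vector $F=(F(x))_{x\in\Omega}$ with unit variances. Its \textbf{kernel} is $K(x,y)=\E F(x)F(y)$. We write
\[
 F(x)=\ip{G}{\Phi(x)},
\]
where $G$ is a standard Gaussian vector in a Euclidean space and the \textbf{features} $\Phi(x)$ are fixed unit vectors. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

We consider sequences of landscapes indexed by $n$, with $\log|\Omega|=O(n)$. Logarithms are natural, and parameters may depend on $n$ unless they are called fixed. The landscapes are \textbf{rugged} if, for every fixed $\eta\in(0,1)$,
\[
 \max_x\#\{y:K(x,y)>\eta\}=e^{o(n)}.
\]
This allows neighboring elements to have correlation close to one.

For $b\ge0$, the \textbf{target set} is
\[
 T_b=\{x\in\Omega:F(x)\ge\sqrt{2b}\}.
\]
A blind guess lands in $T_b$ with probability $p=e^{-b-O(\log(2+b))}$, so finding $T_b$ amounts to a gain of about $b$ nats. The triple $(\Omega,T_b,F)$ is a search problem in the sense of~\cite{FORTE}. A \textbf{proportion} of problems means a probability under the law of $F$.

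\subsection{The Search Algorithm}

An algorithm knows $K$, makes at most $Q\ge1$ queries, and outputs some $X\in\Omega$. It may be adaptive and randomized, and it has unlimited time and memory. A query names a vector $v$ and receives $\ip{G}{v}$ exactly. Evaluating the objective at $x$ is the special case $v=\Phi(x)$. Our impossibility results cover general queries, while every algorithm we construct uses only evaluations.

\section{Measuring Performance}

Let $\Suc(Q,b)$ be the supremum of $\Pr(X\in T_b)$ over all algorithms with budget $Q$. The landscapes have \textbf{capacity} $B$ at budget $Q$ if
\[
 \Suc(Q,b)=\exp\bigl(-(b-B)_+ +o(n)\bigr)
\]
for all $0\le b=O(n)$, and if moreover $\Suc(Q,b)\to1$ whenever $b\le B-\eps n$ for a fixed $\eps>0$. A capacity is unique up to $o(n)$. When the values $F(x)$ are independent and $Q\le|\Omega|$, the capacity is $\log Q$, which is the performance of blind search.

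We measure the structure of a landscape by
\[
 N_s(D)=\max_{\dim V\le D}\#\{x\in\Omega:|\Pi_V\Phi(x)|^2\ge s\}.
\]
This is the size of the largest region on which $D$ linear measurements explain at least a fraction $s$ of the variance at every point.

Following~\cite{FORTE}, we call a distribution $P$ on $\Omega$ a \textbf{strategy}. Put
\[
 \rho(P)=\sum_xP(x)\Phi(x)\Phi(x)^\top .
\]
This is a density matrix, meaning a positive semidefinite matrix of trace one. The entropy of a density matrix is $S(\rho)=-\tr\rho\log\rho$, and we write $S(P)=S(\rho(P))$. Equivalently, $S(P)$ is the Shannon entropy of the eigenvalues of the matrix $\sqrt{P(x)}K(x,y)\sqrt{P(y)}$. Finally, set
\[
 C(R)=\max\{H(P):S(P)\le R\}.
\]

\section{Main Results}

We begin with two general bounds and then show that they meet. All proofs are in the Appendix.

\subsection{Conservation Under Coupling}

\begin{thm}(Conservation Under Coupling)\label{thm:upper}
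For every landscape, every $Q$, every $b\ge0$ and every $s\in(0,1)$,
\[
 \Suc(Q,b)\le2N_s(Q+1)\,e^{-b+2\sqrt s\,(b+\log|\Omega|)}.
\]
\end{thm}

However cleverly an algorithm adapts, its queries can bear appreciably on only $N_s(Q+1)$ elements. It does little better than if it had examined that many elements blindly.

\subsection{Learnable Regions}

\begin{thm}(Learnable Regions)\label{thm:lower}
Fix $0<s'<s<1$ and $\eps>0$. There is a constant $c=c(s,s')$ with the following property. Suppose the landscapes are rugged, $D\ge1$ and $Q\ge cD$. Let $B=\log N_s(D)$ and $0\le b=O(n)$.

(a) One batch of $Q$ evaluations suffices to find $T_b$ with probability at least $\exp(-(b/s'-B)_+-o(n))$. The probability tends to one if $b\le s'B-\eps n$.

(b) If $B\ge\log Q$, then two batches of $Q$ evaluations suffice to find $T_b$ with probability tending to one whenever
\[
 b\le\log Q+s'(B-\log Q)-\eps n.
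\]
\end{thm}

\begin{cor}(No Free Lunch Criterion)\label{cor:nfl}
For rugged landscapes and $Q\le|\Omega|$, the following are equivalent.

(i) $\Suc(jQ,\log Q+\eps n)\to0$ for every fixed integer $j\ge1$ and every fixed $\eps>0$.

(ii) $N_s(Q)\le Qe^{o(n)}$ for every fixed $s\in(0,1)$.
\end{cor}

So a rugged landscape offers an exponential advantage over blind search for one reason only. Some region, exponentially larger than the budget, must have a constant share of its variance in as many dimensions as the budget can measure.

\subsection{Search Capacity}

Fix an integer $a\ge2$ and a number $\theta<1$. A landscape on $\Omega=\{1,\dots,a\}^n$ is \textbf{separable} if
\[
 K(x,y)=\prod_{i=1}^nK_i(x_i,y_i),
\]
where each $K_i$ is a correlation matrix with off-diagonal entries in $[-\theta,\theta]$. The factors need not be equal.

\begin{thm}(Search Capacity)\label{thm:cap}
Separable landscapes have capacity $C(\log Q)$ at every budget $Q$, and one batch of evaluations attains it. Restricting the maximum in $C$ to product strategies lowers it by at most $2\log a$.
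\end{thm}

We always have $S(P)\le H(P)$, with equality when the values of $F$ are independent. The gap between the two entropies at the best strategy is the size of the free lunch.

\subsection{Closed Forms}

Let $h$ be the binary entropy function and define
\[
 g(t)=h\Bigl(\frac{1-\sqrt{1-t}}2\Bigr),\qquad0\le t\le1.
\]
A landscape on $\{\pm1\}^n$ is \textbf{isotropic} if its kernel depends only on Hamming distance. Equivalently,
\[
 F(x)=\sum_{A\subseteq[n]}c_A\,x_A,\qquad x_A=\prod_{i\in A}x_i,
\]
where the $c_A$ are independent centered Gaussians of variance $w_{|A|}/\binom n{|A|}$ and $w$ is a probability vector. We say that $w$ has \textbf{order} $d$ if it gives mass $1-o(1)$ to $[d-l,d+l]$ for some $l=o(d)$. The pure $d$-spin glass is the case $w_d=1$. The Hamming kernel $(1-2d/n)^{\mathrm{dist}(x,y)}$ is the case of binomial $w$.

\begin{thm}(Isotropic Landscapes)\label{thm:iso}
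Consider isotropic landscapes of order $d$, where $d\to\infty$ and $d\le n/2$. Put $\alpha=4\frac dn(1-\frac dn)$ and fix $\beta\in(0,1]$. If
\[
 \log Q=(1+o(1))\,n\,g(\alpha\beta),
\]
then the capacity is $n\,g(\beta)$, and one batch of evaluations attains it.
\end{thm}

The order may grow arbitrarily slowly, so the budgets covered range from barely superpolynomial to exponential.

In the Gaussian \textbf{NK landscape} with parameters $(n,k)$, the neighborhood $A_i$ consists of $i$ and $k$ other coordinates, chosen uniformly and independently for each $i$. The objective is
\[
 F(x)=n^{-1/2}\sum_{i=1}^nf_i(x|_{A_i}),\qquad x\in\{\pm1\}^n,
\]
where the tables $f_i$ have independent standard Gaussian entries. The algorithm knows the neighborhoods.

\begin{thm}(NK Landscapes)\label{thm:nk}
Suppose $k/\log n\to\infty$ and $k<n$. Fix $\beta\in(0,1]$ and let $Q=2^{(\beta+o(1))k}$. For all choices of neighborhoods outside a set of probability $o(1)$, the capacity is $\beta n\log2$, and one batch of evaluations attains it.
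\end{thm}

On an NK landscape, then, the gain of blind search is multiplied by exactly $n/k$ until the optimum is reached.

\subsection{Famine Beyond Capacity}

As in~\cite{FORTE}, let $q(T,F)$ be the expected fraction of an algorithm's evaluations that fall in $T$ when the objective is $F$.

\begin{cor}(Famine Beyond Capacity)\label{cor:famine}
Let $B$ be the capacity in Theorem~\ref{thm:cap}, \ref{thm:iso} or~\ref{thm:nk}, and let $0\le b=O(n)$. Every algorithm making at most $Q$ evaluations satisfies
\[
 \Pr\bigl(q(T_b,F)\ge q_{\min}\bigr)\le\frac{p\,e^{B+o(n)}}{q_{\min}}
\]
for all $q_{\min}\in(0,1]$. Some algorithm making $2Q$ evaluations has $q(T_b,F)\ge1/2$ on a proportion at least $\min\{1,pe^B\}e^{-o(n)}$ of problems.
\end{cor}

Coupling the target to the objective therefore multiplies the famine of forte bound by $e^B$, and no smaller exponent will do.

\section{Examples}

\subsection{Hyperparameter Optimization}

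Suppose each of $n$ hyperparameters is discretized to a fixed grid of $a$ values. The squared exponential kernel, with a separate bounded length scale in each coordinate, is separable. So are products of one-dimensional Mat\'ern or categorical kernels. The maximum of $F$ is $(1+o(1))\sqrt{2n\log a}$. By Theorem~\ref{thm:cap}, reaching a fixed fraction $\lambda\in(0,1)$ of it takes $e^{R+o(n)}$ evaluations, where $R$ is the least number with $C(R)\ge\lambda^2n\log a$. This is the exact exponent of the curse of dimensionality for these priors, whatever acquisition rule is used.

The optimal algorithm models only a region, made of typical elements of a product strategy, whose size is set by the budget. Trust-region methods~\cite{TURBO} restrict attention in a similar way.

\subsection{Spin Glasses}

Take the pure $d$-spin glass with $d\to\infty$ and $d=o(n)$. It has $M=\binom nd$ coefficients, and $ng(\alpha\beta)\sim\beta\log M$. By Theorem~\ref{thm:iso}, the best approximation ratio attainable with $M^\beta$ queries is
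\[
 \sqrt{g(\beta)/\log2}+o(1).
\]
With $\sqrt M$ queries this is about $0.775$. A ratio of $1-o(1)$ requires $M^{1-o(1)}$ queries.

\subsection{Autocorrelation and Difficulty}

Landscapes are often summarized by their autocorrelation~\cite{WEINBERGER}. The Hamming kernel $0.9^{\mathrm{dist}(x,y)}$ and the NK landscape with $k=0.1n$ have the same limiting autocorrelation at every fixed distance. Their costs nevertheless differ exponentially. The table gives the optimal value of $n^{-1}\log_2Q$.

\begin{center}
\begin{tabular}{l|cccc}
Gain in bits per site & 0.25 & 0.50 & 0.75 & 1.00\\\hline
Blind search & 0.250 & 0.500 & 0.750 & 1.000\\
Hamming kernel & 0.065 & 0.136 & 0.210 & 0.286\\
NK landscape & 0.025 & 0.050 & 0.075 & 0.100
\end{tabular}
\end{center}

\subsection{The Enzyme Laboratory}

Suppose the laboratory's landscape is isotropic of high order. Then the second colleague is right, provided the batch is chosen well. The team should solve $\log Q=ng(\alpha\beta)$ for $\beta$, fix any sequence, and consider its mutants at per-site rate just below $(1-\sqrt{1-\beta})/2$. It should assay one batch of these, fit the model, and synthesize the best predicted mutant. No breeding program with the same number of assays gains more, to leading order. The dice gain only $\log Q$.

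\section{Conclusion}

The famine of forte says that success is rare when targets are unrelated to objectives. When the target is the top of the objective, some success comes free. For separable landscapes, isotropic landscapes of growing order and NK landscapes, we have found exactly how much. The amount is the entropy of the largest region that the budget can learn, and beyond it the famine resumes at its original rate.

These results are asymptotic, concern Gaussian landscapes, and count queries rather than computation. When the variance is spread over several interaction orders of different sizes, Corollary~\ref{cor:nfl} still decides whether a rugged landscape offers a free lunch. But Theorems~\ref{thm:upper} and~\ref{thm:lower} need not meet there, and we leave the exact gain in that case open.

\section{Appendix: Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the algorithm's internal randomness, and append the evaluation of $X$ as query $Q+1$. Apply Gram--Schmidt to the queries in order. This gives vectors $u_1,\dots,u_{Q+1}$, where $u_i=0$ for a redundant or unused query. Each $u_i$ is determined by the earlier answers. Given those answers, $z_i=\ip G{u_i}$ is standard Gaussian if $u_i\ne0$.

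For $x\in\Omega$, let $c_i(x)=\ip{u_i}{\Phi(x)}$. Let $\tau_x$ be the first $i$ with $\sum_{j\le i}c_j(x)^2\ge s$, or $\infty$ if there is none. Put
\[
 Y(x)=\sum_{i<\tau_x}c_i(x)z_i,\qquad Z(x)=\sum_{i\ge\tau_x}c_i(x)z_i.
\]
Since $\Phi(X)$ lies in the span of the queries, we have $\tau_X<\infty$ and $F(X)=Y(X)+Z(X)$.

The event $\{\tau_x\le i\}$ is decided before $z_i$ is seen. Hence, for fixed $x$, both sums have predictable coefficients. The squares of these coefficients total less than $s$ in $Y(x)$, and at most $1$ in $Z(x)$. The exponential martingale bound gives, for $u,r\ge0$,
\begin{align*}
 \Pr(Y(x)\ge u)&\le e^{-u^2/(2s)},\\
 \Pr(\tau_x<\infty,\ Z(x)\ge r)&\le\Pr(\tau_x<\infty)\,e^{-r^2/2}.
\end{align*}
For the second line, condition on $\tau_x=i$ and on the first $i-1$ answers. On every run, at most $N_s(Q+1)$ elements have $\tau_x<\infty$. Summing over $x$, with $t=\sqrt{2b}$ and $0\le u\le t$, we obtain
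\[
 \Pr(F(X)\ge t)\le|\Omega|e^{-u^2/(2s)}+N_s(Q+1)e^{-(t-u)^2/2}.
\]
Take $u=\sqrt{2s(b+\log|\Omega|)}$, so that $tu\le2\sqrt s(b+\log|\Omega|)$. If $u\le t$, the first term is $e^{-b}$ and the second is at most $N_s(Q+1)e^{-b+tu}$. If $u>t$, then $tu\ge2b$ and the claimed bound exceeds one.
\end{proof}

The next lemma uses a trace decrement argument familiar from column sampling~\cite{DRVW}.

\begin{lem}(Evaluations Replace Measurements)\label{lem:sample}
Suppose $\dim V\le D$ and $|\Pi_V\Phi(x)|^2\ge s$ for all $x$ in a nonempty set $U$. Then there are at most $Q$ elements of $U$ whose features span a space $W$ such that
\[
 |\Pi_W\Phi(x)|\ge\sqrt s-(4D/Q)^{1/4}
\]
for at least half of the $x\in U$.
\end{lem}

\begin{proof}
Let $P$ be uniform on $U$, and draw $x_1,x_2,\dots$ independently from $P$. Let $\Pi_m$ project onto the orthogonal complement of the first $m$ features, and put $\rho_m=\Pi_m\rho(P)\Pi_m$. The vector $\psi=\Pi_m\Phi(x_{m+1})$ has norm at most one, and its conditional second moment matrix is $\rho_m$. Removing the direction of $\psi$ gives
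\[
 \tr\rho_{m+1}\le\tr\rho_m-\psi^\top\rho_m\psi.
\]
Taking expectations and summing, $\sum_m\E\tr\rho_m^2\le1$. Since $\rho_{m+1}$ is a compression of $\rho_m$, the quantity $\tr\rho_m^2$ is nonincreasing. So some outcome has $\tr\rho_Q^2\le1/Q$.

Let $W$ be the corresponding span. By Cauchy--Schwarz, the average over $U$ of $|\Pi_V(I-\Pi_W)\Phi(x)|^2$ is $\tr\Pi_V\rho_Q\le\sqrt{D/Q}$. This quantity is therefore at most $2\sqrt{D/Q}$ for at least half of the $x$. For these $x$,
\[
 |\Pi_W\Phi(x)|\ge|\Pi_V\Pi_W\Phi(x)|\ge\sqrt s-(4D/Q)^{1/4}.\qedhere
\]
\end{proof}

\begin{lem}(Maxima of Projected Landscapes)\label{lem:max}
Let the landscapes be rugged and fix $v>0$. Let $\Pi$ be an orthogonal projection with $|\Pi\Phi(x)|^2\ge v$ on a nonempty set $U$, and put $M=\max_{x\in U}\ip G{\Pi\Phi(x)}$. Then, for $0\le b=O(n)$,
\[
 \Pr(M\ge\sqrt{2b})\ge\exp\bigl(-(b/v-\log|U|)_+-o(n)\bigr).
\]
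Also $M\ge\sqrt{2v\log|U|}-o(\sqrt n)$ with probability $1-o(1)$. The error terms are uniform in $\Pi$ and $U$.
\end{lem}

\begin{proof}
We first show that ruggedness survives projection. Fix $\eta\in(0,1)$ and $x$, and consider the elements $y$ with $\ip{\Pi\Phi(x)}{\Phi(y)}>\eta$. Among them choose a maximal family with pairwise $K$ at most $\eta^2/2$. If the family has $m\ge1$ members, their mean feature has norm greater than $\eta$ and squared norm at most $1/m+\eta^2/2$. Hence $m<2/\eta^2$. By maximality and ruggedness, there are only $e^{o(n)}$ such $y$.

Apply this with $\eta v$ in place of $\eta$. A greedy choice gives $U'\subseteq U$ of size $|U|e^{-o(n)}$ on which the variables $\ip G{\Pi\Phi(x)}$ have pairwise correlation at most $\eta$. Normalize them to unit variance. By Slepian's inequality, their maximum stochastically dominates
\[
 \sqrt\eta\,z_0+\sqrt{1-\eta}\,\max_{x\in U'}z_x,
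\]
where all the $z$'s are independent standard Gaussians. Therefore
\[
 \Pr(M\ge\sqrt{2b})\ge\tfrac14\min\Bigl\{1,\ |U'|\,e^{-\frac b{v(1-\eta)}-o(n)}\Bigr\}.
\]
Since $\eta$ is arbitrary, the first claim follows.

At $b=v\log|U|$ this probability is $e^{-o(n)}$. As $M$ is a $1$-Lipschitz function of $G$, Gaussian concentration gives $\E M\ge\sqrt{2b}-o(\sqrt n)$, and then the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c$ with $\sqrt s-(4/c)^{1/4}\ge\sqrt{s'}$. Lemma~\ref{lem:sample} gives a batch of at most $Q$ evaluations, with span $W$, and a set $U$ of size at least $e^B/2$ on which $|\Pi_W\Phi(x)|^2\ge s'$. The batch determines the posterior mean $\hat F(x)=\ip G{\Pi_W\Phi(x)}$ at every $x$. The residual $F-\hat F$ is independent of the batch.

(a) Output the maximizer $X$ of $\hat F$ on $U$. Given the batch, the residual at $X$ is a centered Gaussian of variance at most one. It is nonnegative with probability at least $1/2$, and exceeds $-n^{1/4}$ with probability $1-o(1)$. Both claims now follow from Lemma~\ref{lem:max}.

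(b) Shrink $U$ by a factor of at most $n$, so that the values $|\Pi_W\Phi(x)|^2$ lie in an interval of length $1/n$. It suffices to treat a subsequence along which this interval converges to a point $v\in[s',1]$. Put $R=\log Q$ and $L=(1-v)R$.

Divide $U$ as evenly as possible into $\min\{\lfloor e^L\rfloor,|U|\}$ groups. Each has size $e^{B-L+o(n)}$ or more. The second batch evaluates the maximizer of $\hat F$ in each group, and the algorithm outputs the best of these.

By Lemma~\ref{lem:max} and Markov's inequality, with probability $1-o(1)$ at least half of the group maximizers have $\hat F\ge\sqrt{2v(B-L)}-o(\sqrt n)$. Condition on the first batch and apply Lemma~\ref{lem:max} to $I-\Pi_W$ on these elements. With probability $1-o(1)$, one of them has residual at least $\sqrt{2(1-v)L}-o(\sqrt n)$. When $v=1$ this last assertion is immediate. Finally,
\begin{align*}
 &\bigl(\sqrt{v(B-L)}+\sqrt{(1-v)L}\bigr)^2\\
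 &\quad=\bigl(\sqrt{v(B-R)+v^2R}+(1-v)\sqrt R\bigr)^2\\
 &\quad\ge R+v(B-R)\ \ge\ R+s'(B-R).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nfl}]
A space of dimension at most $jQ$ is an orthogonal sum of $j$ spaces of dimension at most $Q$. Hence $N_s(jQ)\le jN_{s/j}(Q)$. Under (ii), we get $N_s(jQ+1)\le Qe^{o(n)}$ for all fixed $s$ and $j$. Theorem~\ref{thm:upper} with $s$ small enough then gives (i).

If (ii) fails, then $\log N_s(Q)\ge\log Q+\eps n$ along a subsequence, for some fixed $s$ and $\eps>0$. Apply Theorem~\ref{thm:lower}(b) with $s'=s/2$, $D=Q$ and batches of size $\lceil c\rceil Q$. It succeeds at $b=\log Q+s\eps n/4$, so (i) fails.
\end{proof}

\begin{lem}(Matching Bounds)\label{lem:match}
Let the landscapes be rugged and let $0\le B=O(n)$. Suppose that for all fixed $s\in(0,1)$ and $\eps>0$, and all large $n$,

(i) $\log N_s(Q+1)\le B+\eps n$, and

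(ii) $B\le\eps n$ or $\log N_s(\eps Q)\ge B-\eps n$.

\noindent Then the capacity at budget $Q$ is $B$, and one batch of evaluations attains it.
\end{lem}

\begin{proof}
The upper bound on $\Suc$ follows from (i) and Theorem~\ref{thm:upper}, by taking $s$ and $\eps$ small. For the lower bound, if $B\le\eps n$, output a fixed element, which succeeds with probability $e^{-b-o(n)}$. Otherwise use (ii) and Theorem~\ref{thm:lower}(a), with $s'<s$ close to one and $\eps\le1/c(s,s')$ small.
\end{proof}

We now estimate $N_s$. Call an operator on $(\R^a)^{\otimes n}$ \emph{$l$-local} if it is a sum of operators that each act on at most $l$ tensor factors. For a subspace $V$, let $V^{(l)}$ be the span of the images of $V$ under all $l$-local operators. Then $(V^{(l)})^{(l')}\subseteq V^{(l+l')}$, and for $1\le l\le n$,
\begin{align}\label{eq:dim}
 \dim V^{(l)}\le\binom nla^{2l}\dim V\le\Bigl(\frac{ea^2n}l\Bigr)^l\dim V.
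\end{align}

\begin{lem}(From Weak to Strong Approximation)\label{lem:filter}
Let $L$ be a symmetric $2$-local operator with an invariant subspace $E$. Suppose that on $E$ its null space is spanned by a unit vector $\psi$, and its other eigenvalues lie in $[1,m]$, where $m>1$. Suppose $v\in V\cap E$ has $|v|\le1$ and $\ip v\psi\ge\gamma>0$. Then $V^{(2j)}\cap E$ contains a vector within $2\gamma^{-1}e^{-2j/\sqrt m}$ of $\psi$.
\end{lem}

\begin{proof}
A rescaled Chebyshev polynomial $f$ of degree $j$ satisfies $f(0)=1$ and
\[
 \max_{[1,m]}|f|\le2\Bigl(\frac{\sqrt m-1}{\sqrt m+1}\Bigr)^j\le2e^{-2j/\sqrt m}.
\]
The operator $f(L)$ is $2j$-local. Take the vector $f(L)v/\ip v\psi$.
\end{proof}

\begin{lem}(Two Entropy Bounds)\label{lem:entropy}
(a) Suppose $\Phi(x)=\bigotimes_i\phi_i(x_i)$, and let $S_i$ be the entropy $S$ defined by the features $\phi_i$. Let $X\sim P$, and let $\pi_i$ be the law of $X_i$ given $X_1,\dots,X_{i-1}$. Then
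\[
 H(P)=\sum_i\E H(\pi_i),\qquad S(P)\ge\sum_i\E S_i(\pi_i).
\]

(b) Let $\rho$ and $\sigma_0$ be density matrices. Suppose $\sigma_0$ is positive definite and commutes with $\Pi_V$, where $V\ne0$. If $\tr\rho(I-\Pi_V)\le\eta$, then
\[
 S(\rho)\le\log(2\dim V)+\sqrt{\eta\,\tr\rho(\log\sigma_0)^2}.
\]
\end{lem}

\begin{proof}
(a) The identity is the chain rule. For the inequality we use the theorem of Lieb and Ruskai~\cite{LR} that $S(\rho_{12})-S(\rho_1)$ is a concave function of a bipartite density matrix $\rho_{12}$, where $\rho_1$ is its partial trace over the second factor. Write
\[
 \rho(P)=\sum_y\pi_1(y)\,\phi_1(y)\phi_1(y)^\top\otimes\rho_y,
\]
where $\rho_y$ corresponds to the law of $(X_2,\dots,X_n)$ given $X_1=y$. Concavity gives $S(P)-S_1(\pi_1)\ge\sum_y\pi_1(y)S(\rho_y)$. Now induct on $n$.

(b) Let $\sigma=\frac12\Pi_V/\dim V+\frac12\sigma_0$. Relative entropy is nonnegative, so $S(\rho)\le-\tr\rho\log\sigma$. Since the two summands of $\sigma$ commute,
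\[
 -\log\sigma\preceq\log(2\dim V)\,I-(I-\Pi_V)\log\sigma_0.
\]
Take the trace against $\rho$ and apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Choose $\Phi(x)=\bigotimes_i\phi_i(x_i)$, where the unit vectors $\phi_i(\cdot)\in\R^a$ have Gram matrix $K_i$. The landscapes are rugged because $|K(x,y)|\le\theta^{\mathrm{dist}(x,y)}$.

\emph{Product strategies.} Let $\Gamma_i\subset\R^2$ be the compact set of pairs $(S_i(\pi),H(\pi))$, as $\pi$ ranges over distributions on $\{1,\dots,a\}$. Let $\bar C(R)$ be the largest second coordinate of a point of $\sum_i\operatorname{conv}\Gamma_i$ whose first coordinate is at most $R$. Lemma~\ref{lem:entropy}(a) gives $C\le\bar C$.

By the Shapley--Folkman lemma, every point of this sum has a representation in which all but two summands lie in $\Gamma_i$ itself. Replace the exceptional summands by $(0,0)$, which comes from a point mass. Both entropies are additive on product strategies. We obtain a product strategy with $S(P)\le R$ and $H(P)\ge\bar C(R)-2\log a$. This proves the last assertion of the theorem.

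\emph{Continuity.} Since $\theta<1$, we have $S_i(\pi)=0$ only for point masses. The set of admissible pairs $(K_i,\pi)$ is compact. So for every $\eps>0$ there is $\lambda=\lambda(a,\theta,\eps)$ with $H(\pi)\le\eps+\lambda S_i(\pi)$ for all of them. Hence $\bar C(R)\le\eps n+\lambda R$. The function $\bar C$ is nonnegative, nondecreasing and concave, and therefore subadditive. It follows that changing $R$ by $o(n)$ changes $C(R)$ by $o(n)$.

\emph{Condition (i) of Lemma~\ref{lem:match}.} Let $\dim V\le Q+1$, and suppose $U=\{x:|\Pi_V\Phi(x)|^2\ge s\}$ is nonempty. For $x\in U$, let $L_x$ be the sum over $i$ of $I-\phi_i(x_i)\phi_i(x_i)^\top$ acting on factor $i$. Its null space is spanned by $\Phi(x)$, and its other eigenvalues lie in $[1,n]$.

Take $j=\lceil n^{2/3}\rceil$. By Lemma~\ref{lem:filter}, the features of $U$ are uniformly within $o(1)$ of the single space $V'=V^{(2j)}$. By~\eqref{eq:dim}, $\log\dim V'\le\log Q+o(n)$. Let $P$ be uniform on $U$. Lemma~\ref{lem:entropy}(b), applied to $V'$ with $\sigma_0=a^{-n}I$, gives $S(P)\le\log Q+o(n)$. Therefore
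\[
 \log|U|=H(P)\le C(\log Q)+o(n).
\]

\emph{Condition (ii).} If $\log Q\le2n^{2/3}$, then $C(\log Q)=o(n)$. Otherwise choose a product strategy with $S(P)\le\log Q-2n^{2/3}$ and $H(P)\ge C(\log Q)-o(n)$.

The eigenvalues of $\rho(P)$ form a product distribution. Under it, the negative logarithm of the eigenvalue has mean $S(P)$ and variance $O(n)$. Let $V$ be spanned by the eigenvectors with eigenvalue at least $e^{-S(P)-n^{2/3}}$. Then $\dim V\le Qe^{-n^{2/3}}$, and Chebyshev's inequality gives $\tr\Pi_V\rho(P)\to1$.

Thus, with probability $1-o(1)$, an element $x\sim P$ has $|\Pi_V\Phi(x)|^2\ge s$. By Chebyshev's inequality again, it also has $P(x)\le e^{-H(P)+n^{2/3}}$ with probability $1-o(1)$. There must be at least $e^{H(P)-o(n)}$ such elements. Lemma~\ref{lem:match} completes the proof.
\end{proof}

The next lemma is an analogue of Mrs.\ Gerber's lemma~\cite{WZ}.

\begin{lem}(Binary Trade-off)\label{lem:gerber}
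For $\alpha\in(0,1]$, the function $y\mapsto g(\alpha g^{-1}(y))$ is increasing and convex on $[0,\log2]$.
\end{lem}

\begin{proof}
Its derivative at $y=g(\beta)$ is $\alpha g'(\alpha\beta)/g'(\beta)>0$. This is nondecreasing in $\beta$ provided $u\mapsto\log g'(e^u)$ is concave. With $m=\sqrt{1-t}$,
\[
 g'(t)=\frac{\operatorname{artanh}m}{2m}=\frac12\int_0^1\frac{dz}{1-z^2+tz^2}.
\]
Substituting $e^v=z^2/(1-z^2)$ gives
\[
 g'(e^u)=\frac14\int_{\R}\frac{dv}{\sqrt{1+e^{-v}}\,(1+e^{u+v})}.
\]
The integrand is jointly log-concave in $(u,v)$. By Pr\'ekopa's theorem, the integral is log-concave in $u$.
\end{proof}

For isotropic landscapes we work in $(\R^2)^{\otimes n}$, with standard basis $(e_A)_{A\subseteq[n]}$. Let $E_k$ be spanned by the $e_A$ with $|A|=k$. Call a subspace \emph{graded} if it is the sum of its intersections with the $E_k$. We use the features
\[
 \Phi^w=\sum_k\sqrt{w_k}\,\Phi_k,\qquad\Phi_k(x)=\binom nk^{-1/2}\sum_{|A|=k}x_Ae_A.
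\]

\begin{lem}(Only the Order Matters)\label{lem:transfer}
Let $w$ and $w'$ both have order $d$, where $d\to\infty$ and $d\le n/2$, and fix $s>0$. For every subspace $V\ne0$ there is a graded subspace $V'$ with
\[
 \dim V'\le e^{o(d\log(n/d))}\dim V
\]
such that $\Phi^{w'}(x)$ is within $o(1)$ of $V'$ whenever $|\Pi_V\Phi^w(x)|^2\ge s$. The error terms are uniform in $V$ and $x$.
\end{lem}

\begin{proof}
Choose an integer $l$ with $d^{2/3}\le l=o(d)$ such that $w$ and $w'$ both give mass $1-o(1)$ to $J=[d-l,d+l]\cap\mathbb Z$. Put $V_0=\sum_{k\in J}\Pi_{E_k}V$ and $V'=V_0^{(4l)}$. The dimension bound follows from~\eqref{eq:dim}. The space $V'$ is graded, because local operators are spanned by local matrix units, each of which shifts $|A|$ by a fixed amount.

Suppose a unit vector $v\in V$ has $\ip v{\Phi^w(x)}\ge\sqrt s$. Since $|J|=o(d)$, for large $n$ some $k\in J$ has $\ip{\Pi_{E_k}v}{\Phi_k(x)}\ge1/d$.

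Let $D_x$ be the map $e_A\mapsto x_Ae_A$. It is a tensor product of single-factor maps, so conjugation by it preserves locality. Let $\tau_{ii'}$ exchange factors $i$ and $i'$, and put
\[
 L_x=\frac1nD_x\sum_{i<i'}(I-\tau_{ii'})D_x.
\]
On $E_k$, the sum is the Laplacian of the Johnson graph. Its eigenvalues are $j(n+1-j)$ for $0\le j\le\min\{k,n-k\}$, and its null space consists of the constant vectors. So on $E_k$ the null space of $L_x$ is spanned by $\Phi_k(x)$, and the other eigenvalues lie in $[1,2d]$. By Lemma~\ref{lem:filter}, some vector of $V_0^{(2l)}\cap E_k$ is within $\eta=2de^{-d^{1/6}}$ of $\Phi_k(x)$.

For $k'\in J$, consider the inclusion matrix between $k$-sets and $k'$-sets, as a map from $E_k$ to $E_{k'}$. It is the restriction of a $2l$-local operator. It is also the matrix of a biregular bipartite graph, so its norm is attained at the constant vector. After rescaling and conjugating by $D_x$, it is a contraction that sends $\Phi_k(x)$ to $\Phi_{k'}(x)$. Hence every $\Phi_{k'}(x)$ with $k'\in J$ is within $\eta$ of $V'$. The distance from $\Phi^{w'}(x)$ to $V'$ is then at most $|J|\eta+o(1)=o(1)$.
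\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
The function $g$ is continuous and strictly increasing, and $g(t)\sim\frac t4\log\frac1t$ as $t\to0$. So for fixed $0<\beta_1<\beta_2\le1$,
\begin{align}\label{eq:g}
 ng(\alpha\beta_2)=\Theta\Bigl(d\log\frac nd\Bigr),\qquad\sup_{0<\alpha\le1}\frac{g(\alpha\beta_1)}{g(\alpha\beta_2)}<1.
\end{align}

\emph{Ruggedness.} Suppose $x$ and $y$ differ on a set $Z$ with $\eps n\le|Z|\le(1-\eps)n$. Then $\ip{\Phi_k(x)}{\Phi_k(y)}=\E(-1)^{|A\cap Z|}$ for a uniform $k$-set $A$. Complementing $A$ changes at most the sign, so assume $k\le n/2$.

Generate $A$ by drawing $k$ disjoint random pairs and choosing one member of each. If some pair has exactly one member in $Z$, the conditional expectation is zero. For fixed $j$, the probability that none of the first $j$ pairs does is at most $(1-2\eps(1-\eps))^j+o(1)$. Since $w$ concentrates on values with $\min\{k,n-k\}\to\infty$, we get $K(x,y)\to0$ uniformly. For each $x$ at most $2e^{nh(\eps)}$ elements $y$ remain, and $\eps$ is arbitrary.

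\emph{The product model.} Let $\delta=d/n$, and let $w^\circ$ be the binomial law with parameters $n$ and $\delta$. It has order $d$, and its features are
\[
 \Phi^\circ(x)=\bigotimes_i\bigl(\sqrt{1-\delta},\ x_i\sqrt\delta\bigr).
\]
In the rest of this proof, $\rho$ and $S$ refer to $\Phi^\circ$. A law $\pi$ on $\{\pm1\}$ with variance $t$ has $H(\pi)=g(t)$. Its $2\times2$ density matrix has determinant $\alpha t/4$, and hence entropy $g(\alpha t)$. By Lemma~\ref{lem:entropy}(a), Lemma~\ref{lem:gerber} and Jensen's inequality,
\begin{align}\label{eq:gerber}
 H(P)\ge ng(t)\quad\Longrightarrow\quad S(P)\ge ng(\alpha t).
\end{align}

\emph{Condition (i) of Lemma~\ref{lem:match}.} Let $\dim V\le Q+1$, and let $P$ be uniform on $U=\{x:|\Pi_V\Phi^w(x)|^2\ge s\}$, assumed nonempty. Take $V'$ from Lemma~\ref{lem:transfer} with $w'=w^\circ$. Since $V'$ is graded, $\Pi_{V'}$ commutes with $\sigma_0=\operatorname{diag}(1-\delta,\delta)^{\otimes n}$.

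On $E_k$ we have $0\le-\log\sigma_0\le k\log(n/d)+2d$, and $\tr\Pi_{E_k}\rho(P)=w^\circ_k$. Hence $\tr\rho(P)(\log\sigma_0)^2=O(d^2\log^2(n/d))$. Lemma~\ref{lem:entropy}(b) and~\eqref{eq:g} give
\[
 S(P)\le(1+o(1))\,ng(\alpha\beta).
\]
By~\eqref{eq:g} and~\eqref{eq:gerber}, $\log|U|\le ng(\beta)+o(n)$.

\emph{Condition (ii).} Fix $0<\beta'<\beta$. Let $P$ have independent coordinates of mean $\sqrt{1-\beta'}$, so that $H(P)=ng(\beta')$. Then $\rho(P)$ is a tensor power of a matrix with eigenvalues $\lambda<1-\lambda$. Here $h(\lambda)=g(\alpha\beta')$, $n\lambda=\Theta(d)$, and $\lambda$ is bounded away from $1/2$.

Let $V$ be spanned by the product eigenvectors that use the smaller eigenvalue at most $n\lambda+d^{2/3}$ times. Then $\tr\Pi_V\rho(P)\to1$, and
\[
 \log\dim V\le nh(\lambda+d^{2/3}/n)=(1+o(1))\,ng(\alpha\beta').
\]
As in the proof of Theorem~\ref{thm:cap}, at least $e^{ng(\beta')-o(n)}$ elements have $|\Pi_V\Phi^\circ(x)|^2\ge1/2$. Apply Lemma~\ref{lem:transfer} from $w^\circ$ to $w$. The features $\Phi^w$ of these elements are within $o(1)$ of a space whose dimension is $o(Q)$, by~\eqref{eq:g}. Taking $\beta'$ close to $\beta$ gives (ii), and Lemma~\ref{lem:match} applies.
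\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nk}]
Put $\gamma=k^{-1/5}$ and $j=\lceil\gamma n\rceil$. With probability $1-o(1)$, the neighborhoods have two properties.

(A) For every $J\subseteq[n]$ of size $j$, all but at most $\gamma n$ coordinates lie in at least $(1-\gamma)jk/n$ of the sets $A_i$ with $i\in J$.

(B) $|A_i\cap[m]|\le km/n+o(k)$, uniformly in $i$ and $m$.

If (A) fails, there are sets $J$ and $Z$ of size $j$ with $\sum_{i\in J}|A_i\cap Z|<(1-\gamma)j^2k/n$. The mean of this sum is at least $j^2k/n$. The Chernoff bound, which is valid for sampling without replacement, bounds the probability by $e^{-\gamma^4kn/2}$. This survives a union bound over the at most $4^n$ pairs $(J,Z)$. Property (B) follows from Hoeffding's inequality with deviation $2\sqrt{k\log n}=o(k)$.

Fix neighborhoods satisfying (A) and (B). The features are $\Phi(x)=n^{-1/2}\sum_ie_{i,x|_{A_i}}$, with one basis vector for each table entry. The value $K(x,y)$ is the fraction of neighborhoods on which $x$ and $y$ agree. If they differ in more than $\gamma n$ places, (A) gives $K(x,y)<j/n$. So the landscapes are rugged.

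Let $\dim V\le Q+1$. Call a table entry \emph{heavy} if its basis vector has a projection on $V$ of norm at least $1/n$. There are at most $n^2(Q+1)$ heavy entries. If $x$ uses fewer than $j$ of them, then
\[
 |\Pi_V\Phi(x)|\le\sqrt{j/n}+n^{-1/2}=o(1).
\]
So for fixed $s$ and large $n$, every $x$ with $|\Pi_V\Phi(x)|^2\ge s$ uses heavy entries in all the tables of some set $J$ of size $j$.

There are $e^{o(n)}$ choices of $J$. For each, the set $U_J$ of such $x$ has at most $n^2(Q+1)$ restrictions to each $A_i$ with $i\in J$. Apply Shearer's inequality to the well-covered coordinates in (A), and count the others freely. This gives
\begin{align*}
 \log|U_J|&\le\gamma n\log2+\frac{n\log(n^2(Q+1))}{(1-\gamma)k}\\
 &=\beta n\log2+o(n),
\end{align*}
which proves condition (i) of Lemma~\ref{lem:match}.

For (ii), fix $0<\beta'<\beta$ and consider a subcube whose free coordinates are the first $\lfloor\beta'n\rfloor$. By (B), its features span a space of dimension at most $n2^{(\beta'+o(1))k}=o(Q)$. Take $\beta'$ close to $\beta$ and apply Lemma~\ref{lem:match}.
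\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:famine}]
Let the algorithm output the best element it has evaluated. This output lies in $T_b$ whenever any evaluation does, so
\[
 \E\,q(T_b,F)\le\Suc(Q,b)\le p\,e^{B+o(n)}.
\]
Markov's inequality gives the first claim. For the second, run the deterministic one-batch algorithm that attains the capacity, and spend the remaining evaluations on its output $X$. Then $q(T_b,F)\ge1/2$ whenever $X\in T_b$.
\end{proof}

\end{document}
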